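# Which Actions Does Proportional Reward-Penalty Keep? Hierarchies of Learning Automata Prune Themselves to Minimal Winning Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proportional reward-penalty (PRP) rule was proposed as a way for a hierarchy of learning automata to keep traffic spread over many actions. Its mean flow retains every action above a threshold. This paper asks which actions the random process selects infinitely often, and finds a different answer. Call a set of actions winning if its success probabilities sum to more than one. For generic probabilities and every sufficiently small fixed step, PRP almost surely keeps a minimal winning set and abandons the rest. If no set is winning it keeps every action. Each minimal winning set occurs with positive probability. The same rule, applied recursively, describes a hierarchy whose levels all adapt at once. If every leaf succeeds more often than it fails, any hierarchy collapses to a binary tree. At a single selector with an interior rest point, pruning with step $\eta$ takes $\exp(\Theta(1/\eta))$ rounds. For decreasing steps the paper gives an exact criterion for convergence to that rest point, and a schedule under which the whole hierarchy converges.

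**Keywords:** Hierarchical learning automata, reinforced random processes, reward-penalty schemes, stochastic approximation, stochastic persistence.

## 1. Introduction

Consider a platform with ten providers, each of which serves a request successfully with probability $0.9$. The platform allocates traffic by the PRP rule of Armstrong [1]. The mean flow of this rule converges to one tenth for each provider, and all weights are positive at every round. One expects all ten providers to stay in use.

They do not. For every sufficiently small fixed step, eight of them almost surely receive only finitely many requests. If the success probability is $0.3$, exactly four providers remain. If it is $0.09$, all ten remain. The rule keeps just enough actions for their success probabilities to sum to more than one.

The mean flow misses this because it averages over rare events. Suppose a set $A$ holds almost all the weight and is near its own rest point. The weight of an outside action $k$ has mean growth rate $\eta(p_k-\tau_A)$, where $\tau_A$ has the sign of $\sum_{i\in A}p_i-1$. The term $p_k$ comes from the rare rounds in which $k$ is selected. Between those rounds the rate is $-\eta\tau_A$, however good $k$ is. So a winning set can starve an outsider, while a losing set returns weight to it.

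### 1.1 Contributions

1. **A product identity** (Lemma 1). It shows that, at any fixed step, a selector that abandons an action keeps a winning set (Theorem 2).
2. **The surviving subtree** (Theorem 9). For small fixed steps the paper identifies exactly which subtrees can survive, and the long-run allocation on each. All levels use the same step.
3. **The time to pruning** (Theorem 11), with upper and lower bounds exponential in $1/\eta$.
4. **Decreasing steps.** Theorem 13 gives a necessary and sufficient condition for avoiding the boundary. It refutes the expectation in [1, Remark 24] that the interiority condition suffices. Corollary 14 proves joint convergence of the hierarchy for harmonic steps.

### 1.2 What is not claimed

The step threshold in Theorem 9 is not computed, and that theorem excludes sums exactly equal to one. The paper determines which outcomes have positive probability, but not which is most likely. Theorems 11 and 13 concern one selector. No result proved in [1] is contradicted.

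## 2. Related Work

### 2.1 Learning automata and their hierarchies

Classical fixed-step schemes are usually ergodic, like linear reward-penalty, or absorbed at a single action, like linear reward-inaction [2]. Hierarchies were introduced in [3] and analysed by ODE methods in [4]. Armstrong [1] computed the rest points of PRP and proved global convergence of its mean flow. For three or more actions, stochastic convergence is proved there only for decreasing steps, on the event that the weights avoid the boundary. Joint convergence of a PRP hierarchy is left open. We have found no earlier study of the set of actions that PRP keeps.

### 2.2 Fallibility

Lamberton, Pagès and Tarrès [5] showed that two-action reward-inaction can converge to a repelling vertex when its steps decrease slowly. Lamberton and Pagès [6, Proposition 3] characterised this by the convergence of a series. Theorem 13 is the counterpart for PRP, where the trap is a face on which the process keeps moving. Lemma 12 combines a zero-one argument from [5] with an exponential supermartingale of the kind used by Norman [7].

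### 2.3 Discounted reinforcement

The closest phenomenon is due to Pemantle and Skyrms [8,9]. In their network formation model, discounted reinforcement splits a population into cliques of sizes three to five, and the waiting time is exponential in the inverse discount. Bonacich and Liggett [10] found trapping states in a related model. In the clique model every interaction is reinforced equally. Here a penalty returns weight to unused actions, and the traps depend on the success probabilities.

### 2.4 Stochastic persistence

The proof of Theorem 9 follows a strategy from ecology. One shows that a face repels its own boundary, resists invasion and is accessible. See Hofbauer [11], Hening and Nguyen [12], and Benaïm and Schreiber [13, Section 4]. The discrete-time theorems in [13] assume bounded logarithmic growth factors. PRP violates this, since one reward lifts an arbitrarily small weight above $\eta$. The estimates are therefore proved directly.

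## 3. System Model

### 3.1 Hierarchy and update rule

We use the model of [1] with one context, no exploration and no weight floor. A hierarchy is a finite rooted tree. Each internal node, called a *selector*, has at least two children and a probability vector $w$ over them. The *state* is the collection of these vectors. The initial state is deterministic, with all weights positive.

In round $t=0,1,\dots$ a root-to-leaf path is drawn using the weights. Its nodes are *active*. The selected leaf $\ell$ returns a fresh Bernoulli response $b$ with mean $p_\ell\in(0,1)$. An active selector with selected child $I$ updates by

$$
w_I'=(1-\eta)w_I+\eta b,\qquad w_j'=w_j\,\frac{1-w_I'}{1-w_I}\quad(j\ne I). \tag{1}
$$

This is PRP with step $\eta\in(0,1)$. The step is fixed until Section 8. By [1, Proposition 9] it does not matter whether $b$ is broadcast or decoded from the parent's update. With $\|\cdot\|$ the $\ell^1$ norm, every update satisfies

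$$
w_j'\ge(1-\eta)w_j,\qquad |w_j'-w_j|\le\eta,\qquad \|w'-w\|\le2\eta. \tag{2}
$$

A node *survives* if it is active infinitely often. The survivors form a random subtree $\mathcal S$. For a single selector with $N$ leaves we regard $\mathcal S$ as a subset of $[N]=\{1,\dots,N\}$. For a node $i$, let $q_i$ be the probability of success given the current state and given that $i$ is active.

### 3.2 Rest points and winning sets

Fix $Q\in(0,1)^N$. Write $Q(A)=\sum_{i\in A}Q_i$, and likewise for other vectors. Call $A$ *winning* if $Q(A)>1$ and *losing* if $Q(A)<1$.

Put $h_i=(1-Q_i)/(1-w_i)$ and $\bar h=\sum_iw_ih_i$. If each child $i$ succeeds with probability $Q_i$, then averaging (1) gives the drift of [1, Lemma 15],

$$
\mathbb E\,\Delta w_i=\eta\,w_i(\bar h-h_i). \tag{3}
$$

Here and below, one-step expectations are conditional on the past. For $|A|\ge2$ define

$$
\tau_A=\frac{Q(A)-1}{|A|-1}<1,\qquad w_i^A=\frac{Q_i-\tau_A}{1-\tau_A}\,\mathbf 1[i\in A].
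$$

Call $A$ *feasible* if $Q_i>\tau_A$ for all $i\in A$. Then $w^A$ is the unique probability vector with support $A$ for which $h_i$ is constant on $A$, and the constant is $1-\tau_A$. For other $A$ there is no such vector. The *interiority condition* of [1] says that $[N]$ is feasible.

A set of size at least two with no winning proper subset is feasible. For pairs this follows from $Q_j<1$. For larger sets it follows from $\tau_A\le Q_i/2$.

Let $\mathcal E$ be the finite set of points $w^A$ with $A$ feasible. Let $3\delta$ be the smallest positive coordinate of any of them.

### 3.3 Conventions

Constants $c,C>0$ may change from line to line. They do not depend on $\eta$ or on the current state. "For small $\eta$" refers to a threshold that does not depend on the state. The Lyapunov functions below do not depend on $\eta$.

We use the martingale strong law, Lévy's zero-one law and the conditional Borel–Cantelli lemma. The last says that, almost surely, a sequence of adapted events occurs infinitely often exactly when its conditional probabilities have infinite sum.

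## 4. The Product Identity

Consider one selector and a nonempty proper subset $A$ of its children. Put

$$
x=w(A^c),\qquad X_i=\frac{w_i}{x},\qquad Z_A=\frac{\prod_{i\in A}w_i}{x^{|A|-1}}.
$$

**Lemma 1 (Product identity).** *If the selected child $I$ lies in $A$, then $X_j$ is unchanged for $j\ne I$, and*

$$
\frac{Z_A'}{Z_A}=\frac{w_I'}{w_I}=1-\eta+\frac{\eta b}{w_I}.
$$

*Consequently*

$$
\mathbb E\bigl[Z_A'\,\mathbf 1[I\in A]\bigr]=Z_A\bigl((1-\eta)(1-x)+\eta\,q(A)\bigr). \tag{4}
$$

*Proof.* By (1), $x$ and all $w_j$ with $j\ne I$ are multiplied by the same factor. Also $Z_A=w_i\prod_{j\in A\setminus\{i\}}X_j$ for every $i\in A$. Take $i=I$. In the expectation, the selection probability $w_I$ cancels the denominator. ∎

For small $x$ the factor in (4) is close to $1+\eta(q(A)-1)$, whatever the allocation inside $A$. This is the source of the quota one.

**Theorem 2 (Quota at any step).** *Consider a single selector with any $\eta\in(0,1)$. Let $\beta=\eta/(1-\eta)$ and $p^*=\max_ip_i$. Almost surely, either $\mathcal S=[N]$ or*

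$$
p(\mathcal S)\ \ge\ \kappa(\eta):=\frac{p^*}{\beta}\Bigl((1+\beta)^{1/p^*}-1\Bigr)>1.
$$

*Proof.* Bernoulli's inequality gives $\kappa(\eta)>1$. Fix a nonempty proper $A$ with $p(A)<\kappa(\eta)$. On the event $\{\mathcal S=A\}$ we have $x(t)\to0$, and all late selections lie in $A$. We derive two incompatible bounds on this event.

*Upper bound.* Let $\xi=\mathbf 1[I\in A]\log(w_I'/w_I)$. Its conditional second moment is bounded, because $u\log^2(1+\beta/u)$ is bounded on $(0,1]$. Its mean is

$$
-(1-x)\log(1+\beta)+\sum_{i\in A}p_iw_i\log(1+\beta/w_i).
$$

Put $s=\sum_{i\in A}p_iw_i\le p^*$. By Jensen's inequality the sum is at most $s\log(1+\beta p(A)/s)$, which increases with $s$. So it is at most

$$
p^*\log(1+\beta p(A)/p^*)<\log(1+\beta).
$$

Lemma 1 and the strong law give $\limsup_t t^{-1}\log Z_A(t)<0$.

*Lower bound.* At late times $X_i$ changes only when $i$ is selected. A reward leaves $X_i\ge w_i\ge\eta$. A penalty divides $X_i$ by $1+\beta/(1-w_i)$, which is at most $1+2\beta$ if $w_i\le1/2$. If $w_i>1/2$, a penalty leaves $X_i\ge(1-\eta)/2$. Hence, eventually, for all $i\in A$,

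$$
X_i(t)\ge\min\{\eta,(1-\eta)/2\}\,(1+2\beta)^{-n_i(t)},
$$

where $n_i(t)$ counts the penalties of $i$ since its last reward. The strong law for the responses of $i$ gives $n_i(t)=o(t)$. Write $Z_A=w_i\prod_{j\in A\setminus\{i\}}X_j$ with $i$ the heaviest member of $A$. This gives $\liminf_t t^{-1}\log Z_A(t)\ge0$. So the event has probability zero. ∎

As $\eta\to0$ we have $\kappa(\eta)\to1$. As $\eta\to1$ we have $\kappa(\eta)\to\infty$, so a step close to one keeps every action. Some restriction on the step is therefore necessary for pruning.

## 5. Drift at a Single Selector

In this section the children succeed with arbitrary state-dependent probabilities $q_i$. The vector $Q$ is a fixed reference, and $h$, $\mathcal E$ and $\delta$ are computed from it. Some functions below can fall by an unbounded amount in one round, so we use one-sided bounds.

**Definition 3 (Drift bound).** For functions $f,g$ of the state, write $\mathcal Df\le g$ if from every state there is a random variable $\xi$, determined by the round, with

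$$
\Delta f\le\xi,\qquad |\xi|\le C\eta,\qquad \mathbb E\,\xi\le g.
$$

Drift bounds can be added and multiplied by positive constants. For fixed $\varepsilon>0$, Hoeffding's lemma and the maximal inequality for exponential supermartingales give

$$
\mathbb P\Bigl(f(t)\le f(0)+1+\varepsilon\eta t+\sum_{s<t}g(s)\ \text{ for all }t\Bigr)\ge1-e^{-c/\eta}. \tag{5}
$$

If $f\ge0$, the strong law gives

$$
\liminf_t\frac1t\sum_{s<t}g(s)\ge0\quad\text{almost surely}. \tag{6}
$$

The next function is the potential of [1, Lemma 20], truncated near the vertices.

**Lemma 4 (Truncated potential).** *Let*

$$
\Phi(w)=\sum_i\int_0^{w_i}\min\Bigl\{\frac{1-Q_i}{1-u},\,2\Bigr\}\,du .
$$

*Then $|\Delta\Phi|\le4\eta$ and*

$$
\mathbb E\,\Delta\Phi\le-\eta D(w)+8\eta\sum_iw_i|q_i-Q_i|+C\eta^2,
$$

*where $D\ge0$ is bounded away from zero outside any neighbourhood of $\mathcal E$.*

*Proof.* The gradient of $\Phi$ has coordinates $\tilde h_i=\min\{h_i,2\}$ and is Lipschitz. So $|\Delta\Phi|\le4\eta$ by (2). When $q=Q$, Taylor's formula and (3) give the inequality with

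$$
D=\sum_{i<j}w_iw_j(\tilde h_i-\tilde h_j)(h_i-h_j).
$$

A reward and a penalty lead to values of $\Phi$ at most $8\eta$ apart. This gives the error term for general $q$.

Every term of $D$ is nonnegative, and $D$ is continuous on the closed simplex without its vertices. At a zero, $\tilde h_i$ is constant on the support. Some $i$ in the support has $w_i\le1/2$, so the constant is below $2$. Then $h_i$ is constant on the support, and $w\in\mathcal E$.

Near vertex $i$ we have $h_i\ge3$ and $h_j\le3/2$ for $j\ne i$. There $D\ge w_i(1-w_i)h_i/4=w_i(1-Q_i)/4$. Compactness finishes the proof. ∎

Let $\mathcal W$ be the set of $w$ for which $\{i:w_i\ge\delta\}$ is winning.

**Lemma 5 (Losing faces repel).** *Suppose $Q(B)\ne1$ for all $B\subseteq[N]$. Fix $A$ with $|A|\ge2$ and $\zeta>0$, and put*

$$
e=w(A^c)+\sum_{i\in A}w_i|q_i-Q_i|.
$$

*There is a function $G(w)\ge0$, bounded on each set $\{\min_{i\in A}w_i\ge a\}$ with $a>0$, such that the following hold for small $\eta$.*

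*(a) If no proper subset of $A$ is winning, then $\mathcal DG\le\eta\,(\zeta-\|w-w^A\|+Ce)$.*

*(b) If $A=[N]$ is winning, then $\mathcal DG\le\eta\,(-1+C\mathbf 1_{\mathcal W}+Ce)$.*

*Proof.* Let $\Psi=-\sum_{k\in A}\log\min\{w_k,\delta\}$. By (2), $\Delta\Psi\le2N\eta$ at every state.

For feasible $B$, let $U_B$ be the open ball of radius $r\le\min\{\delta,\zeta/2\}$ about $w^B$. Take $\eta\le\delta/2$. In a round that starts in $U_B$, weights in $B$ stay above $\delta$ and the others stay below it. So for $B\subseteq A$,

$$
\Delta\Psi=-\sum_{k\in A\setminus B}\Delta\log w_k\quad\text{on }U_B .
$$

Fix $k\in A\setminus B$. If $I\notin B$, an event of probability at most $r$, then $-\Delta\log w_k\le2\eta$. If $I\in B$, then $1-w_I\ge\delta$, and (1) gives

$$
-\Delta\log w_k=\eta\,\frac{b-w_I}{1-w_I}+O(\eta^2).
$$

At $w^B$ we have $(Q_i-w_i)/(1-w_i)=\tau_B$ for all $i\in B$. Therefore

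$$
\mathcal D(-\log w_k)\le\eta\bigl(\tau_B+C_1(r+\eta+e)\bigr)\quad\text{on }U_B,
$$

where $C_1$ depends only on $Q$. Let $\gamma=\min_B|\tau_B|>0$, and require $C_1r\le\gamma/4$ and $C_1\eta\le\gamma/4$. For losing $B\subsetneq A$ we obtain $\mathcal D\Psi\le\eta(-\gamma/2+NC_1e)$ on $U_B$.

Set $G=(6/\gamma)\Psi+K\Phi$. Choose $K$ so that $KD\ge12N/\gamma+3$ outside all the balls. By Lemma 4,

$$
\mathcal DG\le\eta(-3+Ce+C\eta) \tag{7}
$$

holds outside the balls, and on $U_B$ for losing $B\subsetneq A$. At every state $\mathcal DG\le C\eta$. If $B\not\subseteq A$ then $e\ge\delta$ on $U_B$, so (7) holds there too after enlarging $C$. Take $\eta$ so small that $C\eta\le\min\{1,\zeta/2\}$.

(a) Only $U_A$ remains. There $\Delta\Psi=0$, so $\mathcal DG\le\eta(Ce+\zeta/2)$, and $\|w-w^A\|\le\zeta/2$. Elsewhere use (7) and $\|w-w^A\|\le2$.

(b) Only the balls of winning sets remain. They lie in $\mathcal W$, where the bound $C\eta$ suffices. ∎

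## 6. Pruning of the Hierarchy

### 6.1 Skeletons

**Definition 6 (Skeleton).** The only skeleton at a leaf $\ell$ is the leaf itself, with value $p_\ell$. A skeleton $T$ at a selector consists of the selector, a set $A$ of its children, and a skeleton $T_i$ at each $i\in A$. With $Q_i$ the value of $T_i$, we require that

1. no proper subset of $A$ is winning, and
2. $A$ is winning or contains all the children.

Then $|A|\ge2$ and $A$ is feasible. The value of $T$ is $Q(T)=\sum_{i\in A}w_i^AQ_i$. A skeleton of the hierarchy is a skeleton at its root.

For a single selector the skeletons are the minimal winning sets, or $[N]$ alone if no set is winning.

Call the leaf probabilities *generic* if the values of skeletons at distinct siblings never sum to exactly one. This excludes only a Lebesgue null set. The value of a fixed subtree is a rational function of the leaf probabilities, equal to $p$ when they all equal $p$, so each of the finitely many excluded equations is nontrivial. Genericity is assumed throughout Sections 6 and 7.

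The *$T$-weights* are the weights on the edges of $T$. Let $x_T$ be the probability that the next path leaves $T$. Let $d_T$ be the traffic-weighted distance from the rest points of $T$. Both are zero at a leaf, and at a selector they are given by

$$
x_T=w(A^c)+\sum_{i\in A}w_i\,x_{T_i},\qquad d_T=\|w-w^A\|+\sum_{i\in A}w_i\,d_{T_i}.
$$

Induction from the leaves gives $|q_v-Q(T)|\le d_T$, where $v$ is the root of $T$. Induction from the root shows that, as $d_T\to0$, every selector of $T$ approaches its rest point. So there are $d_0,a_0>0$ such that $d_T\le d_0$ forces all $T$-weights to be at least $a_0$, for every skeleton at every node.

Let $E_T$ be the event that only finitely many paths leave $T$.

### 6.2 Settling and capture

**Lemma 7 (Settling).** *For each skeleton $T$ and $\zeta>0$ there is a function $G_T\ge0$, bounded when the $T$-weights are bounded away from zero, such that for small $\eta$*

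$$
\mathcal DG_T\le\eta\,(\zeta-d_T+Cx_T).
$$

*For small $\eta$, almost surely on $E_T$, we have $\mathcal S=T$ and $\limsup_t t^{-1}\sum_{s<t}d_T(s)\le\zeta$.*

*Proof.* At a leaf take $G_T=0$. At a selector, extend $Q$ to the children outside $A$ by the values of arbitrary skeletons. Take $G$ from Lemma 5(a) with tolerance $\zeta/2$, and call its constant $C_0$. Take $G_{T_i}$ by induction with tolerance $\zeta/(2C_0+2)$. Set

$$
G_T=G+(C_0+1)\sum_{i\in A}G_{T_i}.
$$

Subtree $i$ moves with probability $w_i$, and $e\le w(A^c)+\sum_{i\in A}w_id_{T_i}$. Adding the drift bounds gives the inequality.

On $E_T$ we have $\sum_tx_T(t)<\infty$, so (6) bounds the average of $d_T$. Apply this also with tolerance $d_0/2$. All $T$-weights are then at least $a_0$ infinitely often, so every node of $T$ survives. ∎

**Lemma 8 (Capture).** *Let $T$ be a skeleton other than the whole tree. There are a function $Y$ of the state and a constant $y_0$ such that the following hold for small $\eta$.*

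*(a) Start from $Y\le y\le y_0$. With probability at least $(1-Ce^{-c/\eta})\exp(-Ce^y/\eta)$, no path ever leaves $T$ and $Y(t)\le y+1-c\eta t$ for all $t$.*

*(b) Start with all $T$-weights at least $a>0$. With probability at least $e^{-C_a/\eta}$, the process reaches $Y\le y_0$ within $C_a/\eta$ rounds. The threshold on $\eta$ does not depend on $a$.*

*Proof.* *Construction.* Let $v$ be a selector of $T$ whose retained set $A$ omits a child. Then $A$ is winning. Let $\pi_v$ be the probability that $v$ is active. Put $\xi=-\log(w_I'/w_I)$ if $v$ is active and selects $I\in A$, and $\xi=0$ otherwise. By Lemma 1, $\xi=-\Delta\log Z_A$ in every round that stays in $T$.

Always $\xi\le2\eta$. If $d_T$ is below a small constant $d_1$, then $\pi_v$, the weights in $A$ and $q(A)-1$ are bounded below by positive constants. In that case $|\xi|\le C\eta$ and, for a constant $\gamma>0$,

$$
\mathbb E\,\xi=-\eta\,\pi_v\bigl(q(A)-w(A)\bigr)+O(\eta^2)\le-4\gamma\eta .
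$$

When $d_T\ge d_1$, replace $\xi$ by $2\eta$. With $K=(2+4\gamma)/d_1$, the mean is now at most $\eta(-4\gamma+Kd_T)$ at every state. Take $G_T$ from Lemma 7 with tolerance $\gamma/K$, and define

$$
Y_v=\frac{KG_T-\log Z_A}{|A|-1},\qquad Y=\max_vY_v .
$$

Since $Y_v\ge\log w(A^c)$, we have $x_T\le|T|e^Y$.

(a) Consider the *confined* chain, in which each round is conditioned to stay in $T$. This conditioning changes the mean of a variable bounded by $C\eta$ by at most $2C\eta x_T$. So in the confined chain

$$
\mathcal DY_v\le\eta\,\frac{-3\gamma+Cx_T}{|A|-1}.
$$

For suitable constants $c>0$ and $0<\theta\le1/2$, this is at most $-2c\eta$ for every $v$ whenever $x_T\le\theta$. Choose $y_0$ with $|T|e^{y_0+1}\le\theta$. Apply (5) to each $Y_v$ with $\varepsilon=c$. On the resulting event, induction on $t$ gives both $Y(t)\le y+1-c\eta t$ and $x_T(t)\le\theta$ for all $t$.

The probability of a finite history that stays in $T$ equals its confined probability times $\prod_t(1-x_T(t))$. On the event just found, this product is at least $\exp(-2\sum_tx_T(t))\ge\exp(-Ce^y/\eta)$. Let the horizon tend to infinity.

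(b) Let $T$ have $L$ leaves. Assume $L\eta\le1/2$ and, without loss, $a\le1/(2L)$. Prescribe that these leaves are selected cyclically and always succeed. One cycle rewards every edge of $T$. It therefore takes a $T$-weight of at least $a$ to at least

$$
(1-\eta)^L(a+\eta)\ge a+\eta(1-La-L\eta)\ge a .
$$

Within a cycle the $T$-weights stay at least $a/2$. So each prescribed round has probability at least a constant $c_a>0$. After $n$ cycles each omitted mass $w(A^c)$ is at most $e^{-n\eta}$, and hence $Y\le C_a-n\eta$. Take $n$ of order $1/\eta$. ∎

### 6.3 The surviving subtree

**Theorem 9 (Pruning).** *Fix a hierarchy with generic leaf probabilities and let $\zeta>0$. There is $\eta_0>0$ such that the following hold for every $\eta<\eta_0$ and every interior start.*

*(a) Almost surely, $\mathcal S$ is a skeleton.*

*(b) Almost surely, $\limsup_t t^{-1}\sum_{s<t}d_{\mathcal S}(s)\le\zeta$. In particular, every limit point of the empirical success rate is within $\zeta$ of $Q(\mathcal S)$.*

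*(c) Every skeleton $T$ has $\mathbb P(\mathcal S=T)\ge e^{-C/\eta}$, where $C$ may depend on the start.*

*Proof.* Lemma 8 gives $\mathbb P(E_T)\ge e^{-C_a/\eta}$ from any state with $T$-weights at least $a$. If $T$ is the whole tree, $E_T$ is certain. With Lemma 7 this proves (c). For (a) and (b) it suffices, by Lemma 7, to show that almost surely $E_T$ occurs for some skeleton $T$. We use induction on the height. A leaf is trivial.

*The children.* Give each child $i\in[N]$ of the root an independent infinite run of its own subtree. Advance that run by one round whenever $i$ is selected. This constructs the hierarchy. By induction, run $i$ has a surviving skeleton $T_i$ and satisfies (b) with a tolerance $\zeta'$ to be chosen below.

There are finitely many possible tuples $(T_i)$. Fix one and work on the event that it occurs. Put $Q_i=Q(T_i)$ and $\bar e=\sum_iw_id_{T_i}$. This is the conditional mean of $d_{T_I}$, and the sum of $d_{T_I}$ over time splits into sums along the children's runs. The strong law gives

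$$
\limsup_t\frac1t\sum_{s<t}\bar e(s)\le\zeta'. \tag{8}
$$

*The losing case.* If $Q([N])<1$, the root together with all the $T_i$ is a skeleton $T$, and $E_T$ occurs.

*The winning case.* If $Q([N])>1$, apply Lemma 5(b), in which $e\le\bar e$. By (6),

$$
\liminf_t\frac1t\sum_{s<t}\bigl(\mathbf 1_{\mathcal W}(w(s))+\bar e(s)\bigr)\ge\frac1C .
$$

The constants $C$, $\delta$ and $d_0$ do not depend on $\zeta'$. Choose $\zeta'$ so that $\zeta'(1+1/(\delta d_0))<1/C$ for every tuple. Then infinitely often both $w\in\mathcal W$ and $\bar e\le\delta d_0$. Otherwise $\mathbf 1_{\mathcal W}\le\bar e/(\delta d_0)$ at all late times, and the last display contradicts (8).

At such a time choose a minimal winning subset $A$ of $\{i:w_i\ge\delta\}$. Each $i\in A$ has $d_{T_i}\le d_0$. So the root and the $T_i$ with $i\in A$ form a skeleton whose weights are all at least $\min\{\delta,a_0\}$. Some skeleton $T$ arises in this way infinitely often. At those times the conditional probability of $E_T$ is at least a fixed positive number. By Lévy's zero-one law, $E_T$ occurs. ∎

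**Corollary 10 (Collapse to an $m$-ary tree).** *Suppose all leaf probabilities lie in $(1/m,\,1/(m-1))$ for an integer $m\ge2$. For small $\eta$, almost surely each surviving selector with $N$ children keeps exactly $\min\{m,N\}$ of them. Every such subtree $T$ occurs with positive probability. For $m=2$ its value satisfies*

$$
\frac1{1-Q(T)}=\sum_{\text{leaves }\ell\text{ of }T}\frac{2^{-\operatorname{depth}(\ell)}}{1-p_\ell}.
$$

*Proof.* Values are convex combinations of leaf probabilities. So a set of siblings is winning if it has at least $m$ members and losing otherwise. The probabilities are thus generic, and Theorem 9 applies. For two children with failure probabilities $c_1,c_2$, the rest point is $(c_2,c_1)/(c_1+c_2)$. Its failure probability is the harmonic mean of $c_1$ and $c_2$. Iterate. ∎

### 6.4 A two-level example

Let the root have a selector child $u$ and two leaves with probabilities $0.3$ and $0.2$. Let $u$ have leaves with probabilities $0.9$, $0.6$ and $0.5$. Table 1 lists the five skeletons. The number of children that the root keeps depends on the outcome below it. If $u$ loses its best leaf, no pair at the root is winning, and the root keeps all three children.

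**Table 1.** Possible outcomes for a small fixed step. Values are rounded.

| Kept by $u$ | Value of $u$ | Kept by the root | Value of the root |
|---|---|---|---|
| 0.9, 0.6 | 0.840 | $u$, 0.3 | 0.740 |
| 0.9, 0.6 | 0.840 | $u$, 0.2 | 0.733 |
| 0.9, 0.5 | 0.833 | $u$, 0.3 | 0.731 |
| 0.9, 0.5 | 0.833 | $u$, 0.2 | 0.724 |
| 0.6, 0.5 | 0.556 | $u$, 0.3, 0.2 | 0.421 |

## 7. Time to Pruning

Consider a single selector with $Q=p$ and a fixed interior start. Let $t_*$ be the last round in which a non-surviving action is selected, or zero if there is none. The lower bound below is a standard potential-well argument, as in [9].

**Theorem 11 (Time scale).** *Suppose $p$ is generic, $[N]$ is feasible and some proper subset is winning. There are $c,C>0$ such that*

$$
\mathbb P\bigl(e^{c/\eta}\le t_*\le e^{C/\eta}\bigr)\to1\qquad\text{as }\eta\to0 .
$$

*Proof.* *Lower bound.* Put $w^*=w^{[N]}$ and $V=\sum_iw_i^*\log(w_i^*/w_i)$, as in [1, Theorem 22]. Fix $M>V(w(0))$. The set $\{V\le M+2\}$ is compact and interior. On it $|\Delta V|\le C\eta$, and (3) gives

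$$
\mathbb E\,\Delta V=-\eta\sum_i(w_i-w_i^*)\bigl(h_i(w)-h_i(w^*)\bigr)+O(\eta^2).
$$

Each $h_i$ is strictly increasing in $w_i$, so this is at most $-c\eta$ on $\{M\le V\le M+2\}$. There $\exp(\theta V/\eta)$ is a supermartingale for a small constant $\theta>0$.

An excursion above $M$ starts below $M+1$, so it exceeds $M+2$ with probability at most $e^{-\theta/\eta}$. Let $n=\lceil e^{\theta/(2\eta)}\rceil$. With probability tending to one, $V\le M+2$ for $2n$ rounds. The weights are bounded below on that set, so with probability tending to one every action is selected between rounds $n$ and $2n$. By Theorem 9 one of them does not survive.

*Upper bound.* Apply (5) to Lemma 5(b), with $e=0$ and $\varepsilon=1/2$. With probability tending to one, for all $t\ge\eta^{-2}$ at least $ct$ of the first $t$ states lie in $\mathcal W$.

At each such state some skeleton has all weights at least $\delta$. By both parts of Lemma 8, its function $Y$ falls below $2\log\eta$ within $\eta^{-2}$ rounds with probability at least $e^{-C_1/\eta}$. Start trials at visits to $\mathcal W$ spaced at least $\eta^{-2}$ rounds apart. With probability tending to one, one of them succeeds by round $e^{2C_1/\eta}$.

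Now apply Lemma 8(a) with $y=2\log\eta$. With probability tending to one, no later selection leaves that skeleton. It then equals $\mathcal S$ by Lemma 7. ∎

## 8. Decreasing Steps

Let the steps $\eta_t\in(0,1)$ be deterministic and nonincreasing, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Put $\Gamma_t=\sum_{s<t}\eta_s$. Genericity is not needed here.

**Lemma 12 (Limits).** *Suppose the children of a selector have $q(t)\to Q$ almost surely, for a deterministic $Q\in(0,1)^N$. Almost surely $w(t)\to w^A$ for some feasible $A$, and no $k\notin A$ with $Q_k>\tau_A$ survives.*

*Proof.* *Convergence.* The martingale part of $\Phi(w(t))$ converges, since $\sum_t\eta_t^2<\infty$. Adding its tail to $\Phi(w(t))$ gives a sequence $F_t=\Phi(w(t))+o(1)$ which, by Lemma 4, satisfies

$$
F_{t+1}\le F_t-\eta_t\bigl(D(w(t))-o(1)\bigr).
$$

The increments of $F_t$ tend to zero. At late times $F_t$ decreases whenever it lies in a given closed interval disjoint from the finite set $\Phi(\mathcal E)$. It cannot cross such an interval upwards infinitely often, so it converges.

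Suppose $\operatorname{dist}(w(t),\mathcal E)\ge2r>0$ infinitely often. By (2), after each late such time the distance stays at least $r$ over steps that sum to at least $r/4$. Each time $F$ falls by a fixed amount, which is impossible. So $w(t)$ approaches $\mathcal E$. Its increments vanish, so it converges to one point $w^A$.

*Outside actions.* Fix $A$ and $k\notin A$ with $Q_k>\tau_A$. At $w^A$ we have $\bar h-h_k=Q_k-\tau_A$. By (1) and (3), for $(w,q)$ in a neighbourhood $U$ of $(w^A,Q)$,

$$
\mathbb E\,\Delta w_k\ge c\eta_tw_k,\qquad \mathbb E(\Delta w_k)^2\le C\eta_t^2w_k,\qquad|\Delta w_k|\le\eta_t .
$$

Let $\theta=\min\{1,c/C\}$ and use $e^{-z}\le1-z+z^2$ for $|z|\le1$. For each $s$, the process $\exp(-\theta w_k(t)/\eta_s)$, $t\ge s$, is a supermartingale until $(w,q)$ leaves $U$.

Let $H_n$ be the event that $(w,q)$ stays in $U$ from time $n$ on and $w\to w^A$. On $H_n$ the supermartingale tends to one. So for $s\ge n$, with $\mathcal F_s$ the history up to time $s$,

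$$
\mathbb P(H_n\mid\mathcal F_s)\le\exp(-\theta w_k(s)/\eta_s).
$$

Just after a reward of $k$ we have $w_k(s)\ge\eta_s$, and the bound is at most $e^{-\theta}$. By Lévy's law, $k$ is rewarded finitely often on $H_n$. Since $Q_k>0$, it is selected finitely often. Take the union over $n$. ∎

**Theorem 13 (Exact step criterion).** *Consider a single selector with $Q=p$, and suppose $[N]$ is feasible. Almost surely $|\mathcal S|\ge2$ and $w(t)\to w^{\mathcal S}$. For a proper subset $A$ with $|A|\ge2$,*

$$
\mathbb P(\mathcal S=A)>0\iff\sum_te^{-\tau_A\Gamma_t}<\infty .
$$

*For $N\ge3$, the weights therefore converge almost surely to the interior rest point if and only if*

$$
\sum_te^{-\tau^-\Gamma_t}=\infty,\qquad\text{where }\ \tau^-=\frac{p([N])-\min_ip_i-1}{N-2}.
$$

*Proof.* Let $B$ be feasible and $A\subsetneq B$ with $|A|\ge2$. Summing $1-p_i=(1-\tau_B)(1-w_i^B)$ over $A$ gives

$$
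1-\tau_A=(1-\tau_B)\,\frac{|A|-w^B(A)}{|A|-1}>1-\tau_B .
$$

So all sets of size at least two are feasible, $\tau_A$ increases with $A$, and $p_k>\tau_A$ for every $k$. The first claim follows from Lemma 12. The largest $\tau_A$ over proper subsets is $\tau^-$, so the last claim follows from the equivalence.

*Necessity.* By (4), for every $n$ the process

$$
Z_A(t)\,e^{-(p(A)-1)\Gamma_t}\,\mathbf 1[\text{rounds }n,\dots,t-1\text{ select in }A],\qquad t\ge n,
$$

is a nonnegative supermartingale. Hence it is almost surely bounded. On $\{\mathcal S=A\}$ the weights in $A$ have positive limits. So $x(t)=w(A^c)(t)$ is at least a positive random multiple of $e^{-\tau_A\Gamma_t}$. On the same event $\sum_tx(t)<\infty$.

*Sufficiency.* Suppose the series converges. If actions were drawn independently from $w^A$ and always rewarded, (1) would be a Robbins–Monro average converging to $w^A$. So some deterministic sequence of rewarded selections in $A$ gives $w(n)\to w^A$, with $x(n)\le e^{-\Gamma_n}$. Condition on its first $n$ rounds, which have positive probability. Below, $o(1)$ refers to $n\to\infty$.

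Let $\sigma$ be the first time $t\ge n$ at which $\|w(t)-w^A\|>\delta$ or an outside action has been selected. Put $\xi_t=\mathbf 1[I\in A]\log(w_I'/w_I)$. Before $\sigma$, both $\xi_t$ and $\Delta\Phi$ are $O(\eta_t)$, and

$$
\mathbb E\,\xi_t\ge\eta_t(p(A)-1)-C\eta_t^2,\qquad\mathbb E\,\Delta\Phi\le C\eta_t^2 .
$$

By Doob's inequality there is an event $H$ of probability $1-o(1)$ on which, for all $n\le t\le\sigma$,

$$
\Phi(w(t))\le\Phi(w^A)+o(1),\qquad\sum_{s=n}^{t-1}\xi_s\ge(p(A)-1)(\Gamma_t-\Gamma_n)-1 .
$$

For such $t$, as long as no outside action has been selected, Lemma 1 gives

$$
x(t)\le Z_A(t)^{-1/(|A|-1)}\le Cx(n)\,e^{-\tau_A(\Gamma_t-\Gamma_n)}\le Ce^{-\tau_A\Gamma_t}=o(1).
$$

The function $\Phi$ is convex, and strictly convex near $w^A$. Its partial derivatives at $w^A$ are equal on $A$. So $w^A$ is its unique minimiser on the face $\{x=0\}$. By compactness, the bounds on $\Phi$ and $x$ force $\|w(t)-w^A\|\le\delta$ when $n$ is large.

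On $H$, therefore, $\sigma$ can be finite only through an outside selection. This has probability at most $C\sum_{t\ge n}e^{-\tau_A\Gamma_t}=o(1)$. So $\sigma=\infty$ with positive probability, and then $\mathcal S=A$. ∎

For $\eta_t=\lambda/(t+t_0)$, convergence to the interior rest point is almost sure exactly when $\lambda\tau^-\le1$. Three actions with $p_i=0.9$ satisfy the interiority condition and have $\tau^-=0.8$. With $\eta_t=2/(t+3)$, one of them is lost with positive probability. This is a counterexample to the expectation in [1, Remark 24].

**Corollary 14 (A safe schedule).** *In any hierarchy, let each selector use step $1/(n+2)$ at its activation number $n=0,1,\dots$. Almost surely every node survives, and each selector's weights converge to*

$$
\widehat w_i=\frac{(Q_i-\tau)_+}{1-\tau},\qquad\text{where }\sum_i(Q_i-\tau)_+=1-\tau,\quad\tau<1 .
$$

*Here a leaf has value $p_\ell$, a selector has value $\sum_i\widehat w_iQ_i$, and $Q_i$ is the value of child $i$.*

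*Proof.* By (2), after $n$ activations each weight is at least its initial value divided by $n+1$. These bounds have infinite sum, so every node survives. Use induction from the leaves. Given $q\to Q$, Lemma 12 applies on the selector's own clock. Its limit $w^A$ has $Q_i>\tau_A$ on $A$ and, since all children survive, $Q_k\le\tau_A$ off $A$. This is the stated allocation, which is unique by [1, Theorem 22(b)]. ∎

## 9. Discussion

### 9.1 Choosing a step

A smaller fixed step postpones pruning but does not prevent it. By Theorem 11 the delay is exponential, so a simulation can agree with the mean flow over its whole horizon. A deployment that must keep every provider in use can add a weight floor or use the schedule of Corollary 14. The usual conditions $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$ are not enough.

### 9.2 Open problems

The main question is the law of $\mathcal S$ as $\eta\to0$. For one selector with distinct generic probabilities, we conjecture that it concentrates on the shortest winning list of best actions. A proof would need to compare the exit costs of different faces. The exponential constant in Theorem 11 and the classification under ties are also open. Theorem 2 does show that a proper subset with sum exactly one is almost surely not the surviving set.

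### 9.3 Scope

The results assume stationary leaves, one context and exact arithmetic. They describe the unmodified rule. Forced exploration at a fixed rate makes every node survive.

## 10. Conclusion

The mean flow of PRP keeps an action when its quality exceeds a threshold. With a small fixed step, the random process keeps only enough actions for their qualities to sum to more than one. The same quota applies at every level of a hierarchy, with each child valued by the subtree that survives below it. A hierarchy of reliable providers therefore ends as a binary tree.
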